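\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\allowdisplaybreaks
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\operatorname{I}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PU}{\mathcal{P}_{\mathcal{U}}}

\title{A Sharp Threshold for the Utility of Robust Local Differential Privacy under Covariate Shift}
\author{Claude}
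\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Local Differential Privacy (RLDP) requires a release $Y$ of a record $X=(S,U)$ to hide $S$ at level $\eps$ under every distribution in an uncertainty set. Lopuha\"a-Zwakenberg and Goseling give protocols for the full simplex and for $\chi^2$ balls. We ask how far the utility $\I(X;Y)$ can be improved if the conditional distribution of $S$ given $U$ is also known and strictly positive, so that only the marginal of $U$ varies, over a $\chi^2$ ball of radius $B\in(0,\infty]$. The answer changes abruptly at $\eps=R$, the circumradius of the possible distributions of $S$ in Hilbert's projective metric. For $\eps<R$, every protocol has utility at most $2\log\frac{R+\eps}{R-\eps}+2\eps+\log(4+4/B)$, whatever the alphabets. For $B=\infty$, an example comes within $2\eps+2$ nats of this bound. For $\eps\ge R$, publishing or suppressing $U$ at random gives utility proportional to the entropy of $U$, with a factor of at least half the least conditional probability. For positive $\eps\ge R$, suppression is optimal among all protocols up to an additive $O(\log\log|\cU|)$, when $\eps$, $B$ and the least possible probability of a value of $S$ are fixed. For a binary symmetric example we find the limiting normalised tradeoff exactly. It is discontinuous at $R$.
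\end{abstract}

\section{Introduction}

A user holds a record $X=(S,U)$ and sends a randomised report $Y$ to an aggregator. The report should make $\I(X;Y)$ large while protecting the sensitive part $S$. In the RLDP framework of Lopuha\"a-Zwakenberg and Goseling \cite{LG21}, protection means that
\begin{equation}\label{eq:rldp}
\mathbb{P}(Y=y\mid S=s)\le \e^{\eps}\,\mathbb{P}(Y=y\mid S=s')
\end{equation}
for all $y,s,s'$ and all distributions of $X$ in an uncertainty set. They show that for the full simplex this is nearly ordinary local differential privacy (LDP), and they obtain better utility for $\chi^2$ confidence sets. For either set, however, utility stays bounded as the alphabet of $U$ grows, provided that $\eps$ and the radius are fixed (Remark~\ref{rem:ends}).

The only reason to distort $U$ is its dependence on $S$. We therefore ask how much can be gained by telling the designer that dependence exactly. We suppose that the \emph{link} $W_{s|u}=\mathbb{P}(S=s\mid U=u)$ is known, and that only the distribution of $U$ is uncertain. This is the covariate shift assumption \cite{Shi}. It describes, for instance, a known risk model that is applied to a population of unknown composition.

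We find that this knowledge leaves utility bounded below a critical value of $\eps$, and makes it proportional to the entropy of $U$ from that value onwards. The critical value has a geometric description. By Bayes' rule, \eqref{eq:rldp} says that each posterior of $S$ lies within distance $\eps$ of the prior in Hilbert's projective metric. If a report reveals $U$, its posterior is the same for all distributions of $U$. Such a report is therefore possible only if one ball of radius $\eps$ contains all priors. Our main task is to show that reports which reveal $U$ only partially cannot do much better.

\subsection{Contributions}

Let the link be strictly positive, and let the distribution of $U$ range over a $\chi^2$ ball of radius $B\in(0,\infty]$. Let $R$ be the least radius of a Hilbert ball containing all resulting priors of $S$.

\noindent For $\eps<R$:
\begin{itemize}
\item We bound the utility of every RLDP protocol in terms of $\eps$, $R$ and $B$ alone (Theorem~\ref{thm:below}).
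\item For $B=\infty$ and all $0\le\eps<R$, we construct a link and a protocol that come within $2\eps+2$ nats of the bound (Proposition~\ref{prop:sharp}). In particular, the rate $2\log\frac1{R-\eps}$ at which the bound diverges cannot be improved.
\end{itemize}

\noindent For $\eps\ge R$:
\begin{itemize}
\item We give an explicit protocol that publishes or suppresses $U$ and has utility at least $\frac12(\min_{s,u}W_{s|u})\Ent(U)$ (Theorem~\ref{thm:explicit}).
\item For $\eps>0$, we show that every RLDP protocol can be replaced by an RLDP suppression protocol at a loss of $4\log(1+\log|\cU|)+O(1)$ nats, simultaneously for all distributions of $U$ (Theorem~\ref{thm:optimal}). The constant depends only on $\eps$, $B$ and the least prior probability of a value of $S$.
\end{itemize}

We prove a corresponding result for protocols that do not see $S$, with an additional term depending on a margin (Theorem~\ref{thm:blind}). This treats, for our uncertainty sets, the correlated-data setting proposed in \cite[Section IX]{LG21}. Finally, we solve a binary symmetric example (Theorem~\ref{thm:example}). With correlation $\frac12$ and $B=1$, the optimal utility per nat of $\Ent(U)$ jumps, in the large-alphabet limit, from $0$ to $\frac7{16}$ at $\eps\approx0.74$. Every form of the Independent Reporting of \cite{LG21} has bounded utility until $\eps\approx1.84$.

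\subsection{Related work}

RLDP is an instance of pufferfish privacy \cite{KM}. The protocols of \cite{LG21}, which build on the extremal mechanisms of \cite{KOV}, are developed further for R\'enyi balls in \cite{LG24}. A convex programme for distortion under $\chi^2$ uncertainty is given in \cite{GL22}. The effect of estimating the distribution is studied for other leakage measures in \cite{DWCS,GSOS}, and \cite{JUDT} bounds what an LDP report leaks about a correlated attribute. The advantage of letting the protocol see $S$ is examined for known distributions in \cite{WBI}.

Suppression is an established technique. The privacy watchdog \cite{HAC,SDR} publishes the symbols that say little about $S$ and merges or randomises the others. The closest construction to ours is that of Ye, Cho and El Rouayheb \cite{YCE}. For a known distribution, they achieve perfect privacy by releasing $u$ with probability $\min_{s'}P_{u|s'}/P_{u|s}$. Theorem~\ref{thm:explicit} is a robust counterpart of that rule. Their converse concerns erasure mechanisms only, and \cite{MBYE} likewise optimises within a class of redaction mechanisms. For a known distribution such a restriction can be costly, since unrestricted protocols attain $\Ent(U|S)$ at $\eps=0$. Our converses apply to all protocols. To our knowledge, both the threshold and the near-optimality of suppression under covariate shift are new.

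Two of our tools are classical. Lemma~\ref{lem:cone} is the standard theory of cycle means and difference constraints \cite{But}. The two-point inequality in Appendix~\ref{app:sharp} is the calculation underlying Birkhoff's contraction theorem \cite{Bir}. We include proofs of both.

\subsection{Overview of paper}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prop} collects properties of the uncertainty set. Section~\ref{sec:below} treats $\eps<R$, and Section~\ref{sec:supp} treats $\eps\ge R$. Section~\ref{sec:blind} concerns protocols that do not see $S$, and Section~\ref{sec:example} contains the example. Section~\ref{sec:disc} lists open questions. Two longer proofs are in the appendix.

\section{Model and Preliminaries}\label{sec:model}

Let $\cX=\cS\times\cU$ be finite, with $a_1=|\cS|\ge2$ and $a_2=|\cU|$. We write $\PU$ for the set of distributions on $\cU$. A protocol $\cQ$ is a stochastic matrix $(Q_{y|s,u})$ with a finite output alphabet. Logarithms are natural.

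Fix a link $W$ with all $W_{s|u}>0$, and write $W_u=(W_{s|u})_{s\in\cS}$. Fix an estimate $\hat p\in\PU$ and a radius $B\in(0,\infty]$, and put
\begin{equation}\label{eq:F}
\cG=\Big\{p\in\PU:\ \sum_{u:\hat p_u>0}\frac{\hat p_u^2}{p_u}\le 1+B\Big\},
\qquad
\cF=\big\{(p_uW_{s|u})_{s,u}:\ p\in\cG\big\}.
\end{equation}
Thus $\cF$ consists of the distributions with link $W$ in the $\chi^2$ ball of \cite{LG21} around $\hat P_{s,u}=\hat p_uW_{s|u}$. For $B=\infty$ we have $\cG=\PU$. We set $\eta=B/(1+B)$, with $\eta=1$ for $B=\infty$.

\begin{definition}[\cite{LG21}]
A protocol satisfies $(\eps,\cF)$-RLDP if \eqref{eq:rldp} holds for all $y,s,s'$ under every distribution in $\cF$.
\end{definition}

For any $p\in\PU$, we write $\I_p$ for mutual information when $U\sim p$ and the link is $W$. For a vector $g\in\mathbb{R}^{\cU}_{\ge0}$ and a given protocol, let
\[
g(s)=\sum_u g_uW_{s|u},\qquad g(y,s)=\sum_u g_uW_{s|u}Q_{y|s,u},
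\]
and let $g(y|s)=g(y,s)/g(s)$ if $g\ne0$. The set $\cG$ is compact and convex. Let $\cK$ be the convex cone of nonnegative multiples of its members. Then RLDP says that $g(y|s)\le\e^\eps g(y|s')$ for all nonzero $g\in\cK$.

\begin{definition}
Let
\[
\sigma=\min_{p\in\cG}\min_s p(s),\qquad \omega_{ss'}=\min_{p\in\cG}\frac{p(s)}{p(s')}.
\]
The \emph{threshold} of $\cF$ is
\begin{equation}\label{eq:R}
R=\max\ \frac1k\sum_{i=1}^k\log\frac1{\omega_{s_is_{i+1}}},
\end{equation}
where the maximum is over $k\ge2$ and distinct $s_1,\dots,s_k$, with $s_{k+1}=s_1$.
\end{definition}

Note that $R\ge0$, that $0<\sigma\le1/a_1\le\frac12$, and that $\omega_{ss'}\le1/\sigma$. We will use the standard inequality
\begin{equation}\label{eq:var}
\I(A;Y)\le\mathbb{E}\log\frac{\mathbb{P}(Y\mid A)}{\nu(Y)},
\end{equation}
which holds for every nonnegative $\nu$ of total mass at most one.

\begin{remark}\label{rem:ends}
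Neither neighbouring model has such a threshold.

If the distribution is known, output a list with one entry for each $s\in\cS$. The entry for $S$ is $U$, and every other entry is drawn independently from the corresponding conditional distribution. This is the usual functional representation \cite{EK}. The list is independent of $S$, and its utility is $\Ent(U|S)$.

If the link is not known, the uncertainty set of \cite{LG21} contains $\eta\delta_{s,u}+(1-\eta)\hat P$, where $\delta$ denotes a point mass. RLDP then gives $\eta Q_{y|s,u}\le\e^\eps\hat p(y|s')$ for all $s'\ne s$; for $B=\infty$ this follows by letting $\eta\uparrow1$. Apply \eqref{eq:var} to the average of $\hat p(\cdot|s')$ over two values of $s'$. This bounds the utility by $\eps+\log(2/\eta)$ for every $\eps$.
\end{remark}

\section{Properties of the domain $\cF$}\label{sec:prop}

We first show that within $\cK$ one can raise any single symbol, and can lower any set of symbols of sufficiently small mass.

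\begin{lemma}\label{lem:moves}
\leavevmode
\begin{enumerate}
\item For every $u$, the distribution $p^u=\eta\delta_u+(1-\eta)\hat p$ lies in $\cG$.
\item Let $B<\infty$, $p\in\cG$ and $\beta\in(0,1]$. Let $\phi\in[0,1]^{\cU}$ be positive on the support of $\hat p$, and suppose that $\sum_{u:\hat p_u>0}\hat p_u(1/\phi_u-1)\le B\beta^2/4$. Then $(\phi_u(p_u+\beta\hat p_u))_u\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is trivial for $B=\infty$. Otherwise it follows from $p^u\ge\hat p/(1+B)$.

For the second, let $p'=(p+\beta\hat p)/(1+\beta)$, and let sums run over the support of $\hat p$. Convexity gives
\[
\sum_u\frac{\hat p_u^2}{p'_u}\le1+\frac B{1+\beta}\le1+B-\frac{B\beta}2 .
\]
Since $\hat p_u/p'_u\le2/\beta$, we obtain
\[
\sum_u\frac{\hat p_u^2}{\phi_up'_u}\le1+B-\frac{B\beta}2+\frac2\beta\sum_u\hat p_u\Big(\frac1{\phi_u}-1\Big)\le1+B.
\]
The vector $(\phi_up'_u)_u$ has mass at most one, so normalising it does not increase the left side.
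\end{proof}

The Hilbert distance between positive vectors $c,c'\in\mathbb{R}^{\cS}$ is $\max_{s,s'}\log\frac{c_sc'_{s'}}{c_{s'}c'_s}$. The vectors within distance $\eps$ of every prior $(p(s))_s$, $p\in\cG$, are exactly the nonzero members of the convex cone
\[
\cC_\eps=\{c\in\mathbb{R}_{\ge0}^{\cS}:\ c_s\le\e^\eps\omega_{ss'}c_{s'}\text{ for all }s\ne s'\}.
\]
The next lemma therefore identifies $R$ as the circumradius of the priors.

\begin{lemma}\label{lem:cone}
One has $\cC_\eps\ne\{0\}$ if and only if $\eps\ge R$. Suppose that $\eps\ge R$. Give each edge $s\to s'$, $s\ne s'$, the weight $\e^\eps\omega_{ss'}$. Let $\Omega_{ss'}$ be the least product of weights along a walk from $s$ to $s'$, with $\Omega_{ss}=1$. For $c\in\mathbb{R}^{\cS}_{\ge0}$, put $\Pi(c)_s=\min_{s'}\Omega_{ss'}c_{s'}$. Then:
\begin{enumerate}
\item $\Pi(c)$ is the coordinatewise largest member of $\cC_\eps$ that is at most $c$.
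\item If $\zeta\ge0$ and $c_s\le\e^\eps\omega_{ss'}c_{s'}+\zeta$ for all $s\neq s'$, then $c_s-\Pi(c)_s\le\e^\eps\zeta/\sigma^2$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero member of $\cC_\eps$ has only positive entries. Multiplying its inequalities along a cycle attaining \eqref{eq:R} gives $\eps\ge R$.

Now let $\eps\ge R$. Every cycle has product at least one, so $\Omega_{ss'}$ is attained on a simple path and is positive. Clearly $\Pi(c)\le c$. Prepending an edge to a walk shows that $\Pi(c)\in\cC_\eps$. If $c'\in\cC_\eps$ and $c'\le c$, then $c'_s\le\Omega_{ss'}c'_{s'}\le\Omega_{ss'}c_{s'}$ for all $s'$, so $c'\le\Pi(c)$. This proves 1), and taking $c$ positive shows that $\cC_\eps\ne\{0\}$.

For 2), iterate the hypothesis along a simple path $s=s_0,\dots,s_k$ attaining $\Pi(c)_s$. Its initial segments are also minimal, so $c_s\le\Pi(c)_s+\zeta\sum_{j<k}\Omega_{ss_j}$. The sum has at most $a_1\le1/\sigma$ terms, each at most $\e^\eps/\sigma$.
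\end{proof}

Both converses rest on the following inequality. For $s\ne s'$, fix $p^{ss'}\in\cG$ attaining $\omega_{ss'}$. Given a protocol, define the output distribution $\nu_{ss'}(y)=p^{ss'}(y|s')$. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:key}
Let $\cQ$ satisfy $(\eps,\cF)$-RLDP, let $s\ne s'$, and write $\omega=\omega_{ss'}$. For all $g\in\cK$, all $\theta>\omega$ and all $y$,
\begin{equation}\label{eq:key}
g(y,s)\le\e^\eps\theta\,g(y,s')+\frac{\e^\eps\theta-\e^{-\eps}\omega}{\theta-\omega}\,\big(g(s)-\theta g(s')\big)_+\,\nu_{ss'}(y).
\end{equation}
If $\theta\ge(1+h)\omega$ with $h\in(0,1]$, the fraction is at most $2\e^\eps/h$.
\end{lemma}

\begin{proof}
We may assume $g\ne0$. We add enough of $q=p^{ss'}$ to bring the prior odds down to $\theta$. Let
\[
c=\frac{(g(s)-\theta g(s'))_+}{(\theta-\omega)\,q(s')},\qquad g'=g+cq\in\cK.
\]
Then $g'(s)\le\theta g'(s')$, so RLDP gives $g'(y,s)\le\e^\eps\theta g'(y,s')$. Equivalently,
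\[
g(y,s)\le\e^\eps\theta g(y,s')+c\big(\e^\eps\theta q(y,s')-q(y,s)\big).
\]
Here $q(y,s')=q(s')\nu_{ss'}(y)$, and RLDP for $q$ gives $q(y,s)\ge\e^{-\eps}\omega\, q(s')\nu_{ss'}(y)$. Substituting yields \eqref{eq:key}. The last claim follows from $\theta/(\theta-\omega)\le(1+h)/h$.
\end{proof}

\section{Below the threshold}\label{sec:below}

In this section we show that for $\eps<R$, knowing the link does not allow utility to grow with either alphabet.

\begin{theorem}\label{thm:below}
Let $0\le\eps<R$. Every $(\eps,\cF)$-RLDP protocol satisfies, for every $p\in\PU$,
\begin{equation}\label{eq:below}
\I_p(X;Y)\le2\log\frac{R+\eps}{R-\eps}+2\eps+\log\frac4\eta .
\end{equation}
\end{theorem}

\begin{proof}
Let $s_1,\dots,s_k$ attain \eqref{eq:R}, and put
\[
\nu=\frac1k\sum_{i=1}^k\nu_{s_is_{i+1}},\qquad K=4\e^{2\eps}\Big(\frac{R+\eps}{R-\eps}\Big)^2.
\]
We first show that
\begin{equation}\label{eq:dom}
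q(y|s)\le K\nu(y)\qquad\text{for all $q\in\cG$ and all $s,y$.}
\end{equation}
Fix $q$ and $y$. By RLDP the numbers $q(y|s)$ are all zero or all positive, and we may assume the latter. For $s\ne s'$, let
\[
A_{ss'}=\log\frac{q(s)}{\omega_{ss'}q(s')},\qquad
\Delta_{ss'}=\log\frac{q(y,s)}{\e^\eps\omega_{ss'}q(y,s')}.
\]
RLDP gives $\Delta_{ss'}\le A_{ss'}$. Cycles of length two in \eqref{eq:R} give $A_{ss'}\le-\log(\omega_{ss'}\omega_{s's})\le2R$.

Suppose that $\Delta_{ss'}>0$. Put $h=\Delta_{ss'}/2\le R$ and $f(x)=1-\e^{-x}$, and apply \eqref{eq:key} with $g=q$ and $\theta=\e^h\omega_{ss'}$. The first term on its right side equals $\e^{-h}q(y,s)$. The fraction equals $\e^\eps f(2\eps+h)/f(h)$, and $q(s)-\theta q(s')=q(s)f(A_{ss'}-h)$. Therefore
\[
q(y|s)\le\e^\eps\,\frac{f(2\eps+h)\,f(A_{ss'}-h)}{f(h)^2}\,\nu_{ss'}(y).
\]
The function $f$ is increasing and concave, with $f(0)=0$. Hence the numerator is at most $f(\eps+A_{ss'}/2)^2\le f(R+\eps)^2$, and $f(R+\eps)/f(h)\le(R+\eps)/h$. One more application of RLDP gives
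\begin{equation}\label{eq:edge}
(\Delta_{ss'})_+^2\,\max_{s''}q(y|s'')\le4\e^{2\eps}(R+\eps)^2\,\nu_{ss'}(y).
\end{equation}
This also holds trivially when $\Delta_{ss'}\le0$.

Along the chosen cycle, the terms $\log q(y,s_i)$ cancel, so the mean of the $\Delta_{s_is_{i+1}}$ is $R-\eps$. By Jensen's inequality, the mean of the $(\Delta_{s_is_{i+1}})_+^2$ is at least $(R-\eps)^2$. Averaging \eqref{eq:edge} over the cycle proves \eqref{eq:dom}.

Now take $q=p^u$ from Lemma~\ref{lem:moves}. Then $\eta W_{s|u}Q_{y|s,u}\le p^u(y,s)\le K\nu(y)p^u(s)$, and \eqref{eq:var} gives
\[
\I_p(X;Y)\le\log\frac K\eta+\sum_up_u\sum_sW_{s|u}\log\frac{p^u(s)}{W_{s|u}}.
\]
Each inner sum is the negative of a relative entropy, which proves \eqref{eq:below}.
\end{proof}

For $B=\infty$, the following result matches \eqref{eq:below} up to $2\eps+\log4+0.6<2\eps+2$ nats. It is proved in Appendix~\ref{app:sharp}.

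\begin{proposition}\label{prop:sharp}
Let $B=\infty$ and $0\le\eps<R$. There are a link with $a_1=2$ and threshold $R$, a distribution $p$, and an $(\eps,\cF)$-RLDP protocol such that
\[
\I_p(X;Y)\ge2\log\frac{R+\eps}{R-\eps}-0.6 .
\]
\end{proposition}

\section{Suppression}\label{sec:supp}

From $\eps=R$ onwards, $U$ can sometimes be published without noise. As in the Conditional Reporting of \cite{LG21}, the treatment of $U$ will depend on $S$.

\subsection{Privacy and utility}

\begin{definition}[Suppression protocol]
Let $r\in[0,1]^{\cX}$. On input $(s,u)$, the suppression protocol $r$ outputs $u$ with probability $r_{s,u}$, and a fixed new symbol $\bot$ otherwise. We write
\[
\rho_{s,u}=W_{s|u}r_{s,u},\qquad \rho_u=(\rho_{s,u})_s,\qquad|\rho_u|=\sum_s\rho_{s,u},
\]
and, for $p\in\PU$,
\[
p_r(\bot|s)=1-\frac{\sum_up_u\rho_{s,u}}{p(s)},\qquad
J_p(r)=\sum_up_u|\rho_u|\log\frac1{p_u}.
\]
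\end{definition}

\begin{proposition}\label{prop:supp}
The protocol $r$ satisfies $(\eps,\cF)$-RLDP if and only if
\begin{align}
\rho_u&\in\cC_\eps&&\text{for all }u,\label{eq:c1}\\
p_r(\bot|s)&\le\e^\eps p_r(\bot|s')&&\text{for all $p\in\cG$ and all $s,s'$.}\label{eq:c2}
\end{align}
Its utility satisfies $\I_p(X;Y)\ge\I_p(U;Y)\ge J_p(r)$ for every $p\in\PU$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:c2} is \eqref{eq:rldp} for $y=\bot$. For $y=u$, inequality \eqref{eq:rldp} says that $\rho_{s,u}/p(s)\le\e^\eps\rho_{s',u}/p(s')$ for all $p\in\cG$ with $p_u>0$. Such $p$ are dense in $\cG$, which is convex and contains $p^u$. This gives \eqref{eq:c1}.

The quantity $\I_p(U;Y)$ is the expected relative entropy of the posterior of $U$ with respect to $p$. The output $u$ has probability $p_u|\rho_u|$ and relative entropy $\log(1/p_u)$. The contribution of $\bot$ is nonnegative.
\end{proof}

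Once the numbers $\omega_{ss'}$ are known, a shortest-path computation on $\cS$ yields a good choice of $r$. No vertex enumeration is needed.

\begin{theorem}\label{thm:explicit}
Let $\eps\ge R$, and put $r^\circ_{s,u}=\Pi(W_u)_s/(2W_{s|u})$. Then $r^\circ$ satisfies $(\eps,\cF)$-RLDP. For every $p\in\PU$ and every $(\eps,\cF)$-RLDP suppression protocol $r$,
\[
J_p(r^\circ)\ge\tfrac12J_p(r)
\qquad\text{and}\qquad
J_p(r^\circ)\ge\tfrac12\big(\min_{s,u}W_{s|u}\big)\Ent(p).
\]
If $B=\infty$, then also $J_p(r^\circ)\ge\frac12\e^{-R}\Ent(p)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:c1} holds by Lemma~\ref{lem:cone}. Fix a member of $\cG$, and let $x_s$ be the probability of publication given $S=s$. Then $x_s\le\frac12$. Summing \eqref{eq:rldp} over the outputs in $\cU$ gives $x_s\ge\e^{-\eps}x_{s'}$. Hence
\[
1-x_s\le1-x_{s'}+(1-\e^{-\eps})x_{s'}\le(2-\e^{-\eps})(1-x_{s'})\le\e^\eps(1-x_{s'}),
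\]
which is \eqref{eq:c2}.

Every RLDP suppression protocol has $\rho_u\in\cC_\eps$ and $\rho_u\le W_u$, so $\rho_u\le\Pi(W_u)$. This proves the first inequality. Next, choose a probability vector $c\in\cC_R\subseteq\cC_\eps$. The vector $(\min_sW_{s|u})c$ is at most $W_u$, and hence at most $\Pi(W_u)$. This proves the second.

If $B=\infty$, then $\delta_u\in\cG$, so $c_sW_{s'|u}\le\e^RW_{s|u}c_{s'}$ for all $s,s'$. Summing over $s'$ gives $\e^{-R}c\le W_u$, and so $\e^{-R}c\le\Pi(W_u)$.
\end{proof}

\subsection{Optimality}

We now compare suppression with arbitrary protocols. For $\eps>0$, define
\begin{equation}\label{eq:E}
E=4\log(1+\log a_2)+\log\frac1\eta+19\log\frac1\sigma+8\eps+4\log\frac1{\min\{1,\eps\}}+9.
\end{equation}

\begin{theorem}\label{thm:optimal}
Let $\eps\ge R$ and $\eps>0$. For every $(\eps,\cF)$-RLDP protocol $\cQ$ there is an $(\eps,\cF)$-RLDP suppression protocol $r^*$ such that
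\[
\I_p(X;\cQ(X))\le J_p(r^*)+E\qquad\text{for all }p\in\PU.
\]
\end{theorem}

Up to $E$, the optimal utility is thus the maximum of the linear function $J_p$ over the convex set given by \eqref{eq:c1} and \eqref{eq:c2}. Since $r^*$ does not depend on $p$, suppression is also optimal up to $E$ for the robust utility $\min_{p\in\cG}\I_p(X;Y)$ considered in \cite{LG21}. We have not optimised the constants in \eqref{eq:E}, and the theorem is informative only for large alphabets.

The proof splits each output of $\cQ$ into a bounded part and an excess. The bounded parts carry little information and are merged into $\bot$, while the excess is replaced by publishing $u$. The following lemma, proved in Appendix~\ref{app:round}, says that the result is almost private.

\begin{lemma}\label{lem:round}
Let $\eps\ge0$ and $h\in(0,1]$, and let $\cQ$ satisfy $(\eps,\cF)$-RLDP. There is an $r\in[0,1]^{\cX}$ such that, for all $s\ne s'$,
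\begin{align}
\I_p(X;\cQ(X))&\le J_p(r)+\log\frac{8a_1^3}{\eta h^4}+\frac1\e&&\text{for all }p\in\PU,\label{eq:r0}\\
\rho_{s,u}&\le\e^\eps\omega_{ss'}\rho_{s',u}+\frac{2\e^\eps h}\sigma|\rho_u|&&\text{for all }u,\label{eq:r1}\\
p_r(\bot|s)&\le\e^\eps p_r(\bot|s')+\frac{7\e^\eps h}\sigma&&\text{for all }p\in\cG.\label{eq:r2}
\end{align}
If $Q_{y|s,u}$ does not depend on $s$, then neither does $r_{s,u}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let
\begin{equation}\label{eq:th}
t=\frac1{1+\log a_2},\qquad h=\frac{t\,\sigma^4\min\{1,\eps\}}{3\e^{2\eps}},
\end{equation}
and take $r$ from Lemma~\ref{lem:round}. Define $\tilde r$ by $\tilde\rho_u=\Pi(\rho_u)$, and put $r^*=(1-t)\tilde r$. Then $r^*$ satisfies \eqref{eq:c1}. By \eqref{eq:r1}, the bound $|\rho_u|\le1$ and Lemma~\ref{lem:cone},
\begin{equation}\label{eq:repair}
0\le\rho_{s,u}-\tilde\rho_{s,u}\le2\e^{2\eps}h/\sigma^3 .
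\end{equation}
For $p\in\cG$, it follows that $0\le p_{\tilde r}(\bot|s)-p_r(\bot|s)\le2\e^{2\eps}h/\sigma^4$. Using \eqref{eq:r2} and $7\sigma^3\le1$, we get
\[
p_{\tilde r}(\bot|s)-\e^\eps p_{\tilde r}(\bot|s')\le3\e^{2\eps}h/\sigma^4\le t(\e^\eps-1).
\]
Since $p_{r^*}(\bot|s)=t+(1-t)p_{\tilde r}(\bot|s)$, the protocol $r^*$ satisfies \eqref{eq:c2}. It is therefore RLDP.

By \eqref{eq:repair} and $a_1\le1/\sigma$, we have $|\rho_u|-|\rho^*_u|\le2\e^{2\eps}h/\sigma^4+t\le2t$. Hence $J_p(r)-J_p(r^*)\le2t\log a_2\le2$ for every $p\in\PU$. Substitute \eqref{eq:th} and $a_1\le1/\sigma$ into \eqref{eq:r0}. This gives the error \eqref{eq:E}, because $2+1/\e+\log8+4\log3<9$.
\end{proof}

\begin{remark}
The protocols tolerate an imprecise link. Suppose that the true link $W'$ satisfies $|\log(W'_{s|u}/W_{s|u})|\le\tau$ for all $s,u$. For each $p\in\cG$, replacing $W$ by $W'$ changes every $\mathbb{P}(U=u\mid S=s)$ by a factor between $\e^{-2\tau}$ and $\e^{2\tau}$. Thus \eqref{eq:rldp} still holds with $\eps+4\tau$ in place of $\eps$.
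\end{remark}

\section{Blind protocols and independent reporting}\label{sec:blind}

Call a protocol \emph{blind} if $Q_{y|s,u}$ does not depend on $s$. These are the protocols available when the secret is only correlated with the user's data and is not itself observed. Put
\[
\cZ=\{u:W_u\in\cC_\eps\},\qquad
\gamma=\min_{u\notin\cZ}\ \max_{s\ne s'}\big(W_{s|u}-\e^\eps\omega_{ss'}W_{s'|u}\big),
\]
with $\gamma=1$ if $\cZ=\cU$. Note that $0<\gamma\le1$.

\begin{theorem}\label{thm:blind}
Let $\eps>0$, and let $\cQ$ be a blind $(\eps,\cF)$-RLDP protocol. There is a blind $(\eps,\cF)$-RLDP suppression protocol $r^*$, which publishes only symbols of $\cZ$, such that
\[
\I_p(X;\cQ(X))\le J_p(r^*)+E+4\log\frac1\gamma\qquad\text{for all }p\in\PU.
\]
If $\cZ$ is empty, the first term of $E$ can be omitted. If $B=\infty$, one can take $r^*$ to be the deterministic protocol that publishes exactly the symbols of $\cZ$.
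\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} with the $h$ of \eqref{eq:th} multiplied by $\gamma$, so that $2\e^\eps h/\sigma<\gamma$. The resulting $r$ is blind, which means that $\rho_u=|\rho_u|W_u$. Inequality \eqref{eq:r1} now forces $\rho_u=0$ for $u\notin\cZ$. Hence $r$ already satisfies \eqref{eq:c1}. The proof of Theorem~\ref{thm:optimal} then applies with $\tilde r=r$, and no longer needs $\eps\ge R$. The smaller $h$ adds $4\log(1/\gamma)$ to the error. If $\cZ$ is empty, we take $t=1$ in \eqref{eq:th}; then $r=0$, and \eqref{eq:r0} gives the claim directly.

Let $B=\infty$, and let $r$ be the deterministic protocol. It satisfies \eqref{eq:c1} and maximises $J_p$ among protocols that publish only symbols of $\cZ$. To check \eqref{eq:c2}, write $p=g+g'$, where $g$ is the restriction of $p$ to $\cZ$. We may assume $g'\ne0$. Since $(g(s))_s\in\cC_\eps$ and $g'\in\cK$, we have $g(s')/g'(s')\le\e^\eps g(s)/g'(s)$. Now \eqref{eq:c2} follows from $1/p_r(\bot|s)=1+g(s)/g'(s)$.
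\end{proof}

The deterministic protocol is a robust form of the watchdog of \cite{HAC}. Theorem~\ref{thm:blind} also limits Independent Reporting, which outputs $(\mathcal{R}^1(S),\mathcal{R}^2(U))$ for two independently randomised protocols. If the pair is RLDP, summing \eqref{eq:rldp} over its first component shows that $\mathcal{R}^2$ is a blind RLDP protocol. By the chain rule, the first component adds at most $\log a_1$ to the utility. This argument does not require $\mathcal{R}^1$ or $\mathcal{R}^2$ to be LDP.

\section{A binary symmetric example}\label{sec:example}

Let $\cS=\{0,1\}$ and $U=(T,N)\in\{0,1\}\times\{1,\dots,m\}$, and let $\hat p$ be uniform. Given $U$, let $S=T$ with probability $(1+\xi)/2$, where $0<\xi<1$. Put $b=\sqrt\eta$.

\begin{theorem}\label{thm:example}
The threshold is $R=\log\frac{1+\xi b}{1-\xi b}$. Let
\[
R'=R+\log\frac{1+\xi}{1-\xi},\qquad
\ell(z)=1-(1-\e^{\eps-R'})\frac{(1+z)(1+\xi)}{2(1+\xi z)}.
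\]
For fixed $\xi$, $B$ and $\eps$, the optimal $(\eps,\cF)$-RLDP utility under $\hat p$ is $\kappa(\eps)\log a_2+O(\log\log a_2)$ as $m\to\infty$, where
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\begin{cases}
0,&\eps<R,\\[2pt]
\ell(0)\min\Big\{1,\dfrac{\e^\eps-1}{\e^\eps\ell(-b)-\ell(b)}\Big\},&R\le\eps<R',\\[6pt]
1,&\eps\ge R'.
\end{cases}
\end{equation}
In particular, $\kappa(R)=\min\{1-\xi,\ (1-\eta\xi^2)/2\}>0$. For each $0<\eps<R'$, the utility of RLDP protocols that are blind, or that use Independent Reporting, is bounded in $m$.
\end{theorem}

\begin{proof}
For $p\in\PU$, let $z=2\mathbb{P}(T=1)-1$. Cauchy--Schwarz gives $\sum_u\hat p_u^2/p_u\ge1/(1-z^2)$, with equality if $N$ is uniform given $T$. Hence $z$ ranges over $[-b,b]$ as $p$ ranges over $\cG$. Since $\mathbb{P}(S=1)=(1+\xi z)/2$, we have $\omega_{01}=\omega_{10}=\frac{1-\xi b}{1+\xi b}$, which gives $R$.

The numbers $\sigma$ and $\gamma$ do not depend on $m$. The set $\cZ$ is empty for $\eps<R'$ and equals $\cU$ otherwise. The last claim therefore follows from Section~\ref{sec:blind}. The case $\eps<R$ of \eqref{eq:kappa} follows from Theorem~\ref{thm:below}. For $\eps\ge R'$, publishing $U$ is RLDP, and no protocol has utility above $\log(2a_2)$.

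Let $R\le\eps<R'$. By Proposition~\ref{prop:supp} and Theorem~\ref{thm:optimal}, it suffices to maximise $J_{\hat p}(r)=\mathbb{P}(Y\ne\bot)\log a_2$ subject to \eqref{eq:c1} and \eqref{eq:c2}. The objective is linear and the feasible set is convex. Both are invariant under permuting the values of $N$ and under flipping $S$ and $T$ together. We may thus take $r=x$ when $S\ne T$ and $r=x'$ when $S=T$. Condition \eqref{eq:c1} forces $x'=jx$ for some $0\le j\le\e^{\eps-R'}<1$, and it holds for $j=\e^{\eps-R'}$.

The probability $\alpha(z)=\mathbb{P}(T=1\mid S=1)=\frac{(1+z)(1+\xi)}{2(1+\xi z)}$ is increasing in $z$. Put $\ell_j(z)=1-(1-j)\alpha(z)$. The probabilities of publication given $S=1$ and $S=0$ are $x\ell_j(z)$ and $x\ell_j(-z)$. Hence \eqref{eq:c2} is equivalent to
\[
1-x\ell_j(b)\le\e^\eps\big(1-x\ell_j(-b)\big).
\]
Together with $x\le1$, this shows that the largest value of $\mathbb{P}(Y\ne\bot)=x\ell_j(0)$ is
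\[
\min\Big\{\ell_j(0),\ \frac{\e^\eps-1}{\e^\eps\ell_j(-b)/\ell_j(0)-\ell_j(b)/\ell_j(0)}\Big\}.
\]
As $j$ increases, $\ell_j(0)$ increases, $\ell_j(-b)/\ell_j(0)$ decreases and $\ell_j(b)/\ell_j(0)$ increases. So $j=\e^{\eps-R'}$ is optimal, which proves \eqref{eq:kappa}. At $\eps=R$ one has $\ell(z)=(1-\xi)/(1+\xi z)$, and substituting gives $\kappa(R)$.
\end{proof}

As $\xi\downarrow0$, the threshold tends to zero while the jump $\kappa(R)$ tends to $\frac12$. Thus, however weak the correlation, utility is bounded just below $R$, and for weak correlation it is about half of $\Ent(U)$ at $R$.

\section{Conclusion and future work}\label{sec:disc}

We have determined how much a known, strictly positive link can add to the utility available under the uncertainty sets of \cite{LG21}. Below the Hilbert circumradius of the priors, utility remains bounded. From that radius onwards it can grow in proportion to $\Ent(U)$, and suppression attains its leading term when $\eps>0$, $B$ and $\sigma$ are fixed.

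Some finer questions remain. We do not know whether the $\log\log a_2$ term in Theorem~\ref{thm:optimal} is necessary. We have shown that Theorem~\ref{thm:below} is nearly attained only for $B=\infty$, and we have not determined the best coefficient of its term $2\eps$. It would also be useful to locate the exact threshold when the link itself ranges over a confidence set.

\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\cS=\{0,1\}$ and $\cU=\{+,-\}\cup\{1,\dots,m\}$. Let the odds $W_{1|u}/W_{0|u}$ be $\e^{\pm R}$ for $u=\pm$, and $1$ otherwise. Then $\omega_{01}=\omega_{10}=\e^{-R}$, so the threshold is $R$. Put
\[
V=\frac{\sinh^2((R+\eps)/4)}{\sinh^2((R-\eps)/4)}\ge\Big(\frac{R+\eps}{R-\eps}\Big)^2,
\]
where the inequality holds because $\sinh(x)/x$ is increasing for $x>0$. This $V$ solves
\begin{equation}\label{eq:V}
\frac{\sqrt{V\e^R}+1}{\sqrt V+\sqrt{\e^R}}=\e^{\eps/2}.
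\end{equation}

We use a blind variant of Unary Encoding \cite{WBLJ}. Let $\nu$ be the distribution of $m$ independent bits, each equal to $1$ with probability $1/(1+V)$. For $u=\pm$, output a sample from $\nu$. For $u\in\{1,\dots,m\}$, output a sample from $\nu$ with bit $u$ flipped. The ratio $Q_{y|s,u}/\nu(y)$ equals $1$ in the first case. In the second it equals $V$ if $y_u=1$, and $1/V$ otherwise.

\emph{Privacy.} Fix $p\in\PU$ and $y$. If $p$ is supported on only one of the two parts of $\cU$, then $Y$ is independent of $S$. Otherwise
\[
p(y|s)=\nu(y)\,\frac{1+vx_s}{1+x_s}.
\]
Here $x_s$ denotes the odds of the event $U\in\{1,\dots,m\}$ given $S=s$. The number $v\in[1/V,V]$ is the average of $Q_{y|s,u}/\nu(y)$ on that event, and does not depend on $s$. With $x=x_{s'}$ and $k=x_s/x_{s'}\in[\e^{-R},\e^R]$, we get
\[
\frac{p(y|s)}{p(y|s')}=1+\frac{(v-1)(k-1)x}{(1+kx)(1+vx)}.
\]
If $(v-1)(k-1)\le0$, this is at most one. Otherwise, since $(1+kx)(1+vx)\ge x(\sqrt v+\sqrt k)^2$, it is at most
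\[
\Big(\frac{\sqrt{vk}+1}{\sqrt v+\sqrt k}\Big)^2.
\]
This expression is unchanged when $v$ and $k$ are both inverted, and is nondecreasing in each of them for $v,k\ge1$. By \eqref{eq:V}, it is at most $\e^\eps$.

\emph{Utility.} Let $p$ be uniform on $\{1,\dots,m\}$, let $P_Y$ be the output distribution, and let $D$ denote relative entropy. Then
\[
\I_p(X;Y)=\frac{V-1}{V+1}\log V-D(P_Y\|\nu).
\]
Under $\nu$, the ratio $P_Y/\nu$ is an average of $m$ independent variables in $[0,V]$ with mean one. Hence $D(P_Y\|\nu)\le\operatorname{Var}_\nu(P_Y/\nu)\le V/m$. Finally, $\log V<0.3(V+1)$ for all $V>0$, as one checks at $V=10/3$, where the difference is smallest. Therefore $\frac{V-1}{V+1}\log V>\log V-0.6$, and taking $m$ large completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $\lambda_u(y)=\sum_sW_{s|u}Q_{y|s,u}$ be the probability of $y$ given $U=u$. Define
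\[
\mu(y)=\sum_u\hat p_u\lambda_u(y)+\sum_{s\ne s'}\nu_{ss'}(y),\qquad M=\frac4{\eta h^4}.
\]
The total mass of $\mu$ is at most $a_1^2$. Put
\[
\phi_u(y)=\min\Big\{1,\frac{M\mu(y)}{\lambda_u(y)}\Big\},\qquad
r_{s,u}=\sum_y(1-\phi_u(y))\,Q_{y|s,u},
\]
with $\phi_u(y)=1$ if $\lambda_u(y)=0$. Then $|\rho_u|=\sum_y(1-\phi_u(y))\lambda_u(y)$, and $r$ is blind if $\cQ$ is.

\emph{Proof of \eqref{eq:r0}.} Fix $p\in\PU$, and let $\nu=\frac12\sum_up_u\lambda_u+\mu/(2a_1^2)$, which has mass at most one. Consider $u$ and $y$ with $p_u\lambda_u(y)>0$, and write $\phi=\phi_u(y)$. We have both $\lambda_u(y)/\nu(y)\le2/p_u$ and $\phi\lambda_u(y)/\nu(y)\le2a_1^2M$. Weight the logarithms of these two bounds by $1-\phi$ and $\phi$, and use $\phi\log(1/\phi)\le1/\e$. This gives
\[
\log\frac{\lambda_u(y)}{\nu(y)}\le(1-\phi)\log\frac1{p_u}+\log(2a_1^2M)+\frac1\e .
\]
By \eqref{eq:var}, we obtain $\I_p(U;Y)\le J_p(r)+\log(2a_1^2M)+1/\e$. Since $\I_p(X;Y)\le\I_p(U;Y)+\log a_1$, inequality \eqref{eq:r0} follows.

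\emph{Proof of \eqref{eq:r1}.} Fix $u$ and $y$ with $\phi_u(y)<1$, so that $\mu(y)/\eta<h^4\lambda_u(y)/4$. Write $c_s=W_{s|u}Q_{y|s,u}\le\lambda_u(y)$. The vector $g=p^u/\eta$ lies in $\cK$ and satisfies
\[
g(y,s)\ge c_s,\qquad g(y,s')\le c_{s'}+\mu(y)/\eta,\qquad g(s)\le1/\eta.
\]
Lemma~\ref{lem:key} with $\theta=(1+h)\omega_{ss'}$ therefore gives
\[
c_s\le\e^\eps(1+h)\omega_{ss'}\Big(c_{s'}+\frac{\mu(y)}\eta\Big)+\frac{2\e^\eps}h\cdot\frac{\mu(y)}\eta .
\]
Since $\omega_{ss'}\le1/\sigma$, it follows that
\[
c_s-\e^\eps\omega_{ss'}c_{s'}\le\e^\eps\lambda_u(y)\Big(\frac h\sigma+\frac{h^4}{2\sigma}+\frac{h^3}2\Big)\le\frac{2\e^\eps h}\sigma\lambda_u(y).
\]
Multiplying by $1-\phi_u(y)$ and summing over $y$ gives \eqref{eq:r1}.

\emph{Proof of \eqref{eq:r2}.} Fix $p\in\cG$. We transfer the factor $\phi_u(y)$ from the protocol to the distribution, using a different distribution for each output. Define
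\[
g^y_u=\phi_u(y)\,(p_u+h^2\hat p_u).
\]
We claim that $g^y\in\cK$. This is clear for $B=\infty$. For $B<\infty$, we apply Lemma~\ref{lem:moves} with $\beta=h^2$. If $\mu(y)=0$, then $\lambda_u(y)=0$ and $\phi_u(y)=1$ on the support of $\hat p$, so its hypothesis holds. If $\mu(y)>0$, then all $\phi_u(y)$ are positive, and
\[
\sum_u\hat p_u\Big(\frac1{\phi_u(y)}-1\Big)\le\frac{\sum_u\hat p_u\lambda_u(y)}{M\mu(y)}\le\frac1M\le\frac{Bh^4}4 .
\]
This proves the claim.

We apply Lemma~\ref{lem:key} to $g^y$ and the output $y$, with $\theta=(1+h)p(s)/p(s')\ge(1+h)\omega_{ss'}$, and sum over $y$. Since $\sum_y\phi_u(y)Q_{y|s,u}=1-r_{s,u}$, we have
\begin{equation}\label{eq:sum1}
\sum_yg^y(y,s)\ge p(s)\,p_r(\bot|s),\qquad
\sum_yg^y(y,s')\le p(s')\,p_r(\bot|s')+h^2 .
\end{equation}
To bound the remaining term, let $d(y)=\sum_up_u(1-\phi_u(y))$. Then $g^y(s)\le p(s)+h^2$ and $g^y(s')\ge p(s')-d(y)$, so
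\begin{equation}\label{eq:sum2}
\big(g^y(s)-\theta g^y(s')\big)_+\le\Big(g^y(s)-\frac{p(s)}{p(s')}g^y(s')\Big)_+\le h^2+\frac{p(s)}{p(s')}\,d(y).
\end{equation}
Whenever $\phi_u(y)<1$, we have $\nu_{ss'}(y)\le\mu(y)<\lambda_u(y)/M$. Consequently
\begin{equation}\label{eq:sum3}
\sum_yd(y)\,\nu_{ss'}(y)\le\frac1M\le h^2 .
\end{equation}
Insert \eqref{eq:sum1}--\eqref{eq:sum3} into the summed inequality and divide by $p(s)$. This yields
\begin{align*}
p_r(\bot|s)&\le\e^\eps(1+h)\Big(p_r(\bot|s')+\frac{h^2}{p(s')}\Big)+\frac{2\e^\eps}h\Big(\frac{h^2}{p(s)}+\frac{h^2}{p(s')}\Big)\\
&\le\e^\eps p_r(\bot|s')+\e^\eps\Big(h+\frac{2h^2}\sigma+\frac{4h}\sigma\Big)\\
&\le\e^\eps p_r(\bot|s')+\frac{7\e^\eps h}\sigma ,
\end{align*}
which is \eqref{eq:r2}. \qed

\end{document}
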